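# The number of evaluations needed for worst-case distributions on the canonical simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a linear function over a divergence ball in the canonical simplex. This problem reduces to finding a zero of a scalar function, each evaluation of which takes one pass through the data. For every Cressie–Read divergence, we determine how many evaluations a deterministic method needs to reach accuracy $\delta$ on all data. For the Burg entropy, the Hellinger distance and the $\chi^2$-distance, the answer is $\Theta(\log\log\frac1\delta)$, which is exponentially better than bisection. For the Kullback–Leibler divergence and the modified $\chi^2$-distance, it is $\Theta(\log\frac1\delta)$, so bisection is optimal. We show that an exponential gap between the two groups remains even if arbitrary weighted sums of the data may be evaluated.

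## 1 Introduction

Worst-case expectations are computed repeatedly in distributionally robust optimization [4], machine learning [7, 12] and robust Markov decision processes [10, 14]. For costs $c\in\mathbb R^n$, a nominal distribution $q$ and a radius $\varepsilon>0$, the task is to find

$$
V=\max\Big\{c^\top p\ \Big|\ p\ge0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n q_i\,\phi\Big(\frac{p_i}{q_i}\Big)\le\varepsilon\Big\}.\tag{DRO}
$$

Adam and Mácha [1] reduced (DRO) to one equation $h=0$ for five divergences. Their methods cost $O(n_hn)$, where $n_h$ counts the evaluations of $h$. They used bisection for three divergences and Newton's method for the other two, and observed that $n_h$ hardly changes with $n$. We ask how small $n_h$ can be as a function of the accuracy $\delta$, and whether the answer depends on the divergence.

The best earlier bounds known to us are logarithmic in $\frac1\delta$. Nilim and El Ghaoui [14] used bisection for likelihood and entropy constraints, and Levy et al. [12] used it for the modified $\chi^2$-distance. Ho, Petrik and Wiesemann [10, 11] solved the associated Kullback–Leibler and Burg projections by bisection as well. For the modified $\chi^2$-distance, one may instead sort the data and obtain an exact solution [6].

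Optimal zero finding has been studied for large classes of smooth, convex or concave functions [9, 13, 16, 18]. These lower bounds do not cover (DRO), whose functions are much more rigid. For example, the Kullback–Leibler function is analytic, so an adversary cannot modify it only between two earlier evaluation points.

In this paper, we prove matching upper and lower bounds for the whole Cressie–Read family [5]. The dividing line differs from the one suggested by the convexity results of [1]. The function for the modified $\chi^2$-distance is concave from a point left of its zero onwards, yet no method improves on bisection by more than a constant factor. The Burg entropy and the Hellinger distance, for which [1] uses bisection, admit a method with complexity $O(n\log\log\frac1\delta)$ regardless of the data.

Section 2 defines the evaluations that we count. Section 3 states the main results, and Section 4 gives the optimal methods. All proofs are collected in the Appendix.

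## 2 Evaluations in distributionally robust optimization

The Cressie–Read divergence of order $\alpha\in\mathbb R$ is generated by
$$\phi(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)},$$
with limits taken for $\alpha\in\{0,1\}$. Up to a rescaling of $\varepsilon$, this family contains the five divergences in Table 1.

*Table 1: The equations of [1] and the relation of their variables to our variable $s$.*

| Name | $\alpha$ | Equation | Variable |
|---|---|---|---|
| Kullback–Leibler divergence | $1$ | $h_1(\mu)=0$ | $\mu=s$ |
| Burg entropy | $0$ | $h_2(\lambda)=0$ | $\lambda=1+s$ |
| Hellinger distance | $1/2$ | $h_3(\lambda)=0$ | $\lambda=1+s$ |
| $\chi^2$-distance | $-1$ | $h_4(\lambda)=0$ | $\lambda=1+s$ |
| Modified $\chi^2$-distance | $2$ | $h_5(\lambda)=0$ | $\lambda=-s$ |

### 2.1 Notation and assumptions

**Assumption 2.1.** Throughout the paper:

- (A1) The vector $q$ is a positive probability vector, $\min_i c_i=0$ and $\max_i c_i=1$.
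- (A2) The numbers $\alpha$ and $\varepsilon$ are fixed and $1+\alpha(\alpha-1)\varepsilon>0$.

The normalization in (A1) means that accuracy is measured relative to the range of the costs. If the inequality in (A2) fails, the divergence constraint is redundant. Constants may depend on $\alpha$ and $\varepsilon$, but never on $n$, $q$ or $c$.

We write $\Delta_x$ for the Dirac measure at $x$. We identify the data with $Q=\sum_i q_i\Delta_{c_i}$ and denote the expectation under $Q$ by $\mathbb E$. For $\alpha\ne1$ we set
$$
\gamma=\frac{\alpha}{\alpha-1},\qquad \kappa=\big(1+\alpha(\alpha-1)\varepsilon\big)^{1/\alpha},
$$
with $\kappa=e^{-\varepsilon}$ for $\alpha=0$. Both numbers are below one for $\alpha<1$ and above one for $\alpha>1$.

### 2.2 Connection to a scalar convex function

Put $y=1+s-c$ for $\alpha<1$ and $y=(c-s)_+$ for $\alpha>1$. Let $M=(\mathbb Ey^\gamma)^{1/\gamma}$, understood as $\exp\mathbb E\log y$ for $\gamma=0$. Standard duality [4, 7] gives $V=\inf f$ for the convex function

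$$
f(s)=\begin{cases}1+s-\kappa M,& s>0,\quad \alpha<1,\\ s\varepsilon+s\log\mathbb Ee^{c/s},& s>0,\quad\alpha=1,\\ s+\kappa M,& s\in\mathbb R,\quad\alpha>1.\end{cases}\tag{1}
$$

The equations in Table 1 are equivalent to $f'(s)=0$. An *evaluation* at $s$ returns the three sums

$$
\mathbb E\big[y^{\gamma-j};\,y>0\big]\quad(\alpha\neq1)\qquad\text{or}\qquad \mathbb E\big[c^je^{c/s}\big]\quad(\alpha=1),\qquad j=0,1,2.\tag{2}
$$

For $\gamma=0$, the first sum is replaced by $\mathbb E\log y$. The sums determine $f$, $f'$, $h$ and $h'$, so a step of bisection or of Newton's method takes one evaluation.

A *method* is deterministic. It chooses its questions adaptively, receives exact real answers and may compute freely between questions. We denote by $n_h(\delta)$ the least number of evaluations with which some method finds $V$ within $\delta$ for all data.

We define $n_\Sigma(\delta)$ in the same way, except that each question asks for one sum $\sum_iq_ig(c_i)$ with an arbitrary function $g$. Thus $n_\Sigma\le 3n_h$, and lower bounds on $n_\Sigma$ apply to every reformulation of (DRO) through such sums.

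## 3 Optimal number of evaluations

The following theorems hold for all sufficiently small $\delta$. The methods behind the upper bounds also produce, in one more pass, a feasible $p$ with $c^\top p\ge V-\delta$.

**Theorem 3.1 (Burg entropy, Hellinger distance and $\chi^2$-distance).** *For every $\alpha<1$,*
$$
n_h(\delta)=\Theta\Big(\log\log\frac1\delta\Big),\qquad n_\Sigma(\delta)=\Theta\Big(\log\log\frac1\delta\Big).
$$

**Theorem 3.2 (Modified $\chi^2$-distance).** *For every $\alpha>1$,*
$$
n_h(\delta)=\Theta\Big(\log\frac1\delta\Big),\qquad n_\Sigma(\delta)=\Omega\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big).\tag{3}
$$

For $\alpha<1$, the function $f$ can change rapidly only near the known point $s=0$, and it suffices to search among scales. For $\alpha>1$, it may bend sharply at an unknown point. The case $\alpha=1$ moves between these behaviours, depending on the nominal probability of the largest cost.

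**Theorem 3.3 (Kullback–Leibler divergence).** *Relations (3) hold for $\alpha=1$ as well. If the data are restricted by $Q(\{1\})\ge\omega$, where $0<\omega\le\frac12e^{-\varepsilon}$, then*
$$
n_h(\delta)=\Theta\Big(\min\Big\{\log\frac1\delta,\ \log\log\frac1{\omega\delta}\Big\}\Big)\tag{4}
$$
*with constants independent of $\omega$.*

The data that defeat $N$ questions have only $O(N)$ scenarios. Since scenarios can be split, the lower bounds hold for every prescribed $n\ge C\log\frac1\delta$.

## 4 Numerical considerations

### 4.1 Computation of the distribution

Set $B=\max\{1,\varepsilon\}$ and define the weights

$$
p_i(s)=\kappa q_i\Big(\frac{y_i}M\Big)^{\gamma-1}\quad(\alpha\ne1),\qquad p_i(s)=\frac{q_ie^{c_i/s}}{\mathbb Ee^{c/s}}\quad(\alpha=1).
$$

For $\alpha>1$ and $s\ge1$, we set $p(s)=0$ and use the right derivative $f'(s)=1$.

**Lemma 4.1.** *We have $f'\le B$, and $f'(b_0)>0$ for a constant $b_0>0$. Moreover:*

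1. *If $f'(a)<0\le f'(b)$ and $\theta f'(a)+(1-\theta)f'(b)=0$, then $\theta p(a)+(1-\theta)p(b)$ is feasible and has value at least $V-f'(b)(b-a)$.*
2. *If $\alpha>1$, then $f'(a_0)<0$ for a constant $a_0$.*
3. *If $\alpha\le1$ and $a_0=\delta/B$, then either $f'(a_0)<0$, or $p(a_0)$ yields a feasible point with value at least $V-\delta$.*

Hence bisection on $[a_0,b_0]$ needs $O(\log\frac1\delta)$ evaluations for every $\alpha$.

### 4.2 Numerical methods

The faster method uses the following property in place of convexity of $h$.

**Proposition 4.2.** *Let $\alpha\le1$ and $\xi=\delta/b_0^2$. On $[a_0,b_0]$ we have*
$$s|f'''(s)|\le K\max\{f''(s),\xi\},$$
*where $K=5+2|\gamma|$ for $\alpha<1$, and $K=5+\log\frac1{\omega\xi a_0^4}$ for $\alpha=1$ and $Q(\{1\})\ge\omega$.*

Algorithm 4.1 first locates the scale of the zero and then converges quadratically. Such a combination of two phases was used by Ye [17].

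**Algorithm 4.1** (for solving (DRO) with $\alpha\le1$)

1. Set $[a,b]=[a_0,b_0]$. If $f'(a)\ge0$, return the point from Lemma 4.1(3).
2. While $f'(b)(b-a)>\delta$, set $w=K(b-a)/a$ and do the following.
   - If $w>\frac12$, evaluate at $\sqrt{ab}$. This point replaces $a$ if $f'$ is negative there, and replaces $b$ otherwise.
   - If $w\le\frac12$, let $\hat s$ be the zero of the secant of $f'$ through $a$ and $b$. Intersect $[a,b]$ with the interval of length $w(b-a)$ centred at $\hat s$, and evaluate at both new endpoints.
3. Return the point from Lemma 4.1(1).

**Proposition 4.3.** *Algorithm 4.1 returns a feasible point with value at least $V-\delta$ after at most $\log_2K+3\log_2\log\frac1\delta+O(1)$ evaluations.*

### 4.3 Complexity

Table 2 summarizes the results. If exponentials and logarithms have unit cost, the total complexity is $O(n_hn)$. In particular, the Kullback–Leibler problem around an empirical distribution is solved in $O(n\log\log\frac n\delta)$. This is consistent with the nearly constant counts observed in [1].

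*Table 2: Worst-case number of questions, with $L=\log\frac1\delta$.*

| Order | $n_h$ | Attained by | $n_\Sigma$ |
|---|---|---|---|
| $\alpha<1$ | $\Theta(\log L)$ | Algorithm 4.1 | $\Theta(\log L)$ |
| $\alpha\ge1$ | $\Theta(L)$ | bisection | $\Omega(L/\log L)$ and $O(L)$ |

We do not close the factor $\log L$ in the last entry. The lower bounds do not cover randomized methods, or methods that inspect and sort individual scenarios.

## Appendix A: Proofs

### A.1 Duality for Lemma 4.1

For $\alpha\ne1$, let $P$ be the convex set of $p\ge0$ for which $(\sum_iq_i(p_i/q_i)^\alpha)^{1/\alpha}$ is at least $\kappa$ (if $\alpha<1$) or at most $\kappa$ (if $\alpha>1$). For $\alpha=0$ we use the geometric mean. The feasible set of (DRO) is $\{p\in P\mid\sum_i p_i=1\}$.

Put $\lambda=1+s$ for $\alpha<1$ and $\lambda=s$ otherwise. Hölder's inequality and its reverse give
$$f(s)=\max_{p\in P}\Big\{c^\top p+\lambda\Big(1-\sum_ip_i\Big)\Big\}.$$
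For $\alpha<1$, multipliers $\lambda<1$ give an infinite value. For $\alpha=1$, $f(s)$ is the maximum of $c^\top p+s(\varepsilon-\mathrm{KL}(p\|q))$ over the simplex. All these maxima are attained at $p(s)$, and Slater's condition at $q$ gives $V=\inf f$. Consequently $c^\top p(s)=f(s)-\lambda f'(s)$, where

$$
f'(s)=1-\sum_ip_i(s)\quad(\alpha\ne1),\qquad f'(s)=\varepsilon-\mathrm{KL}(p(s)\|q)\quad(\alpha=1).\tag{5}
$$

This shows $f'\le B$. For $\alpha<1$ we have $f'(s)\ge1-\kappa(1+1/s)^{1-\gamma}$, and for $\alpha=1$ we have $f'(s)\ge\varepsilon-1/s$. For $\alpha>1$ we have $f'(1)=1$, and $f'(s)\le1-\kappa(1+1/|s|)^{1-\gamma}$ when $s<0$. These bounds give $b_0$ and part 2.

The point in part 1 is feasible by (5) and convexity. Its value is
$$\theta f(a)+(1-\theta)f(b)-(1-\theta)f'(b)(b-a)\ge V-f'(b)(b-a).$$

For part 3, let $f'(a_0)\ge0$. If $\alpha=1$, then $p(a_0)$ is feasible. If $\alpha<1$, we add the missing mass $f'(a_0)$ to a scenario with cost one, which preserves membership in $P$. In both cases the value is $f(a_0)-a_0f'(a_0)\ge V-\delta$. ∎

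### A.2 Convergence for Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* Let $\alpha<1$ and $\pi_i=q_i(y_i/M)^\gamma$. We write the second derivative as a sum over pairs, as was done for $h_4$ in [1]:

$$
f''=\kappa(1-\gamma)M\operatorname{Var}_\pi\Big(\frac1y\Big)=\frac{\kappa(1-\gamma)}2\sum_{i,j}M\pi_i\pi_j\frac{(c_i-c_j)^2}{y_i^2y_j^2}.
$$

The logarithmic derivatives of $M$ and $y_i$ lie in $[0,1/s]$. Hence the logarithmic derivative of each nonzero term is at most $(1+2|\gamma|+4)/s$ in modulus, which proves the claim.

Let $\alpha=1$, and let $m_2,m_3$ be the central moments of $c$ under $p(s)$. Then $f''=m_2/s^3$ and $s|f'''|\le3f''+|m_3|/s^4$. Put $\zeta=\xi a_0^4\le s$ and $R=\log\frac1{\omega\zeta}$. Under $p(s)$, the event $1-c>Rs$ has probability at most $e^{-R}/\omega=\zeta$. Outside this event, $c$ is therefore within $Rs+\zeta$ of its mean. Thus $|m_3|\le(R+1)sm_2+\zeta$, and so $s|f'''|\le(R+4)f''+\xi$. ∎

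*Proof of Proposition 4.3.* Each step with $w>\frac12$ halves $\log(b/a)$. There are at most $\log_2K+\log_2\log\frac1\delta+O(1)$ such steps.

Consider a step with $w\le\frac12$. By Proposition 4.2, $\max\{f'',\xi\}$ varies on $[a,b]$ by a factor of at most $e^w<2$. If $f''<\xi$ somewhere on $[a,b]$, then $f'(b)(b-a)\le2\xi(b-a)^2\le\delta$, because $b-a\le b_0/10$. The loop would then have ended. Hence $f''$ itself varies by a factor of at most $e^w$.

Let $s^*=a+u(b-a)$ be the zero of $f'$, and write $\hat s=a+\hat u(b-a)$. The quotient of $\frac{\hat u}{1-\hat u}$ and $\frac u{1-u}$ is a quotient of two averages of $f''$, so it lies in $[e^{-w},e^w]$. Since $\log\frac u{1-u}$ has derivative at least four, $|\hat u-u|\le w/4$. The new interval therefore satisfies $a<s^*\le b$, and the new $w$ is at most $w^2$.

The loop has ended once $Bb_0w\le\delta$. This takes at most $\log_2\log\frac1\delta+O(1)$ steps, each with two evaluations. ∎

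Together with bisection, this proves all upper bounds in Section 3.

### A.3 Common tools for the lower bounds

We may assume that a method asks exactly $N$ questions and is defined for all sequences of answers. We take $N$ large, and $o(\cdot)$ refers to $N\to\infty$. Whenever we specify a measure on $(0,1]$, the remaining probability is placed at $0$. Formulas (1) and (2) also make sense for measures that have a bounded density in addition to finitely many atoms.

The first lemma turns different minimizers into different values. Its mixing argument is a quantitative form of one used for Bayes risks in [8].

**Lemma A.1.** *Let two such probability measures, both with atoms at $0$ and $1$, give the same answers to a method. Suppose that their functions satisfy $f_0'(s_0)\ge\eta$ and $f_1'(s_1)\le-\eta$, where $s_0<s_1$ and $\eta>0$. Then the error of the method is at least $\eta(s_1-s_0)/4$ on some data with $O(N)$ scenarios.*

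*Proof.* Richter's theorem [15] states that the integrals of $k$ integrable functions against a positive measure are reproduced by a positive measure with at most $k$ atoms. We apply it on $(0,1)$ to the constant function, the functions asked by the method, and the functions (2) at $s_0$ and $s_1$. Thus both measures may be assumed to have $O(N)$ atoms.

Let $V_0,V_1$ be their values. By convexity, for every $s$,
$$f_0(s)-V_0+f_1(s)-V_1\ge\eta(s-s_0)_++\eta(s_1-s)_+\ge\eta(s_1-s_0).$$
In each case of (1), $f(s)$ is concave in $Q$. The average of the two measures therefore has value at least $\frac12(V_0+V_1)+\frac12\eta(s_1-s_0)$. It also gives the same answers, so the method returns the same number for all three measures. ∎

We now construct an adversary for linear questions about an unknown $m\in\mathbb R^J_+$. Its *state* consists of the following objects:

- a vector $m\ge0$ that gives all previous answers;
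- a set $S$ of coordinates on which $m$ vanishes;
- for each $l\in S$, a number $\mu(l)>0$ and a vector $u_l=e_l+v_l$ that is annihilated by all previous questions and satisfies $\mu(l)|v_l|\le m$ componentwise.

Here $e_l$ is the unit vector. Initially $m=v_l=0$ and $S=\{1,\dots,J\}$. In any state, each vector $m+\mu(l)u_l$ is nonnegative and gives the same answers as $m$.

**Lemma A.2.** *Let $r(l)$ be the value of a new question at $u_l$. Suppose that a pivot $z\in S$, a set $S'\subset S\setminus\{z\}$ and positive numbers $\beta$ and $\mu'(l)$ satisfy*
$$
\beta\le\tfrac14\mu(z),\qquad\mu'(l)\le\tfrac14\mu(l),\qquad\mu'(l)|r(l)|\le\beta|r(z)|\qquad(l\in S').
$$
*If the question is answered according to $m'=m+\beta u_z$, then $m',S',\mu'$ extend to a new state. Moreover, $m'_z=\beta$, and $m'\le\frac54m$ on the other coordinates.*

*Proof.* Set $u_l'=u_l-\frac{r(l)}{r(z)}u_z$, with $0/0=0$. All questions annihilate these vectors. Outside $z$ we have $|m'-m|\le m/4$ and
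$$\mu'(l)|v_l'|\le\mu'(l)|v_l|+\beta|v_z|\le m/2\le m'.$$
At coordinate $z$, the left-hand side is at most $\beta=m_z'$. ∎

Assadi, Chakrabarty and Khanna [2] proved lower bounds for finding a positive coordinate by linear questions. We need the following related statement, which controls both the order and the size of the coordinates.

**Lemma A.3.** *Let $\Lambda\ge1$ and choose one of the settings*

- *(i) $\mu_k=\frac14(4\Lambda)^{2^{N-k}}$ and $D=1$;*
- *(ii) $\mu_k=8^{N-k}\Lambda$ and $D=\lceil\log_2\mu_0\rceil$.*

*Put $J=(4D)^N$ and $H=2^N\mu_0$. For any method asking $N$ linear questions, there are $m^0,m^1\in\mathbb R^J_+$ with the same answers, and an index $i$, such that*
$$\|m^0\|_1,\|m^1\|_1\le H,\qquad\sum_{l\ge i}m^0_l\le2^N,\qquad m^1_i=\Lambda.$$

*Proof.* We keep $\mu\equiv\mu_k$ after $k$ questions. At question $k$, let $R=\max_S|r|$.

If $\mu_k|r(l)|\le R$ for at least half of $S$, we choose a pivot with $|r(z)|=R$ and set $\beta=1$. We retain these indices $l$, except for $z$.

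Otherwise, at least half of $S$ satisfies $R/\mu_k<|r(l)|\le R$. In setting (i), we take all these indices. In setting (ii), we divide them into $D$ classes, on each of which $|r|$ varies by a factor of at most two, and take the largest class. The smallest index taken is the pivot, the others form $S'$, and $\beta=\mu_{k-1}/4$. This equals $\mu_k^2$ in (i) and $2\mu_k$ in (ii), so Lemma A.2 applies.

In both cases $|S'|\ge|S|/(2D)-1$. By induction, $|S|\ge(4D)^{N-k}$ after $k$ questions. At the end we pick $i\in S$ and set $m^0=m$ and $m^1=m+\Lambda u_i$.

Every pivot larger than $i$ received mass one, and every pivot received at most $\mu_0/4$. Later steps multiplied these masses by at most $(5/4)^N$. The bounds follow from $N(5/4)^N\le2^N$ and $m^1\le2m^0+\Lambda e_i$. ∎

In the applications, $Q$ depends affinely on $m$. An arbitrary sum is then a linear question about $m$, up to a known constant.

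### A.4 Lower bound for Theorem 3.1

Use Lemma A.3(i) with $\Lambda=4^N$, so that $J\log H=O(N8^N)$. Put
$$\rho=1-\gamma,\qquad\zeta=H^{-4/\min\{\rho,1\}},\qquad x_l=\zeta^{J+1-l}\quad(0\le l\le J).$$
On $(0,1]$, take the measure
$$x_0^\rho\Delta_1+3^{-N}\sum_{l=1}^Jm_lx_l^\rho\Delta_{1-x_l}.$$

Let $s\in[x_0,\zeta]$. The atom with index $l$ has $y\in[x_l,2]$. Hence the total mass of these atoms, and their contribution to $\mathbb Ey^\gamma$ or $\mathbb E\log y$, are $O(H\zeta^{\min\{\rho,1\}/2})=o(1)$. Thus $M=1+o(1)$, and (5) gives

$$
f'(s)=1-(\kappa+o(1))\Big(1+\Big(\frac{x_0}s\Big)^\rho+3^{-N}\sum_lm_l\Big(1+\frac s{x_l}\Big)^{-\rho}\Big).
$$

Take $m^0$ and $s_0=\sqrt\zeta\,x_i$. The terms with $0\le l<i$ total at most $(H+1)\zeta^{\rho/2}$, and those with $l\ge i$ total at most $(2/3)^N$. Hence $f_0'(s_0)\to1-\kappa>0$.

For $m^1$ and $s_1=x_i$, term $i$ equals $(4/3)^N2^{-\rho}$, so $f_1'(s_1)\to-\infty$. Lemma A.1 gives an error of $\Omega(\zeta^J)\ge\exp(-O(N8^N))$. Therefore $n_\Sigma(\delta)=\Omega(\log\log\frac1\delta)$. ∎

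### A.5 Lower bounds for Theorem 3.2

We first make $f$ almost constant on $[0,\frac12]$. For a small $\tau>0$, place the mass $\bar q=\kappa^{-\gamma}(1-\tau)$ at $1$. On $(0,\frac12]$, place a measure $\nu$ of mass below $1-\kappa^{-\gamma}$. Define
$$G(s)=\int(c-s)_+^{\gamma-1}\,d\nu.$$
For $s\in[0,\frac12]$, formula (5) reads
$$f'(s)=1-\kappa(\bar q+A)(\bar q+A')^{1/\gamma-1},$$
where $A=G(s)/(1-s)^{\gamma-1}$ and $A'=\int(c-s)_+^\gamma d\nu/(1-s)^\gamma\in[0,A]$. Hence
$$1-(1-\tau)^{1/\gamma}(1+A/\bar q)\le f'(s)\le1-(1-\tau+A)^{1/\gamma}.$$
For $\tau=o(1)$, we obtain

$$
G(s)=o(\tau)\ \Rightarrow\ f'(s)\ge\frac\tau{2\gamma},\qquad G(s)\ge2\tau\ \Rightarrow\ f'(s)\le-\frac\tau{2\gamma}.\tag{6}
$$

**Proof for $n_\Sigma$.** Use Lemma A.3(ii) with $\Lambda=N^{2\gamma N}$. Then $J\le N^{2N}$ and $H=N^{O(N)}$. Set
$$\nu=H^{-2}\sum_lm_l\Delta_{l/(2J)},\qquad\tau=3^NH^{-2},\qquad s_0=\frac{i-2/3}{2J},\qquad s_1=\frac{i-1/3}{2J}.$$
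For $m^0$ we have $G(s_0)\le2^NH^{-2}=o(\tau)$. For $m^1$ we have $G(s_1)\ge\Lambda H^{-2}(6J)^{1-\gamma}\ge2\tau$. By (6) and Lemma A.1, the error is at least $N^{-O(N)}$, which proves the bound. ∎

The sharp bound on $n_h$ needs two more lemmas. The first gives a perturbation that is invisible to distant evaluations. It has an unbounded tail, which the second lemma allows us to remove.

**Lemma A.4.** *Let $\gamma>1$. There is a bounded integrable function $g$, equal to $1$ on $(0,1]$ and to $0$ on $(1,\infty)$, such that*
$$\int_s^\infty(c-s)^{\gamma-j}g(c)\,dc=0\qquad\text{for }|s|\ge1,\ j=0,1,2.$$

*Proof.* For locally bounded $u$ vanishing near $+\infty$, put $I^\theta u(s)=\Gamma(\theta)^{-1}\int_s^\infty(c-s)^{\theta-1}u(c)\,dc$. These operators satisfy $I^\theta I^{\theta'}=I^{\theta+\theta'}$.

Let $u$ be the indicator of $(-\infty,1]$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-\frac12,\infty)$. Set $F=\chi I^{\gamma+1}u$ and $F_1=(1-\chi)I^{\gamma+1}u$. Then $F$ vanishes for $|s|\ge1$, while $F_1$ is smooth and vanishes on $[-\frac12,\infty)$.

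Choose $\theta\in(0,1]$ so that $k=\gamma+1+\theta$ is an integer, and define
$$g=u-I^\theta\big[(-1)^kF_1^{(k)}\big].$$
Then $I^{\gamma+1}g=F$. The continuous functions $I^{\gamma+1-j}g=(-1)^jF^{(j)}$ therefore vanish for $|s|\ge1$. Finally, differentiating $I^kg=I^\theta F$ exactly $k$ times gives $g(c)=O(|c|^{-\gamma-2})$ for $c\le-2$. ∎

The proof of the next lemma follows the idea of Taylor domination [3].

**Lemma A.5.** *Let $\gamma>1$. There are constants $K_1\ge8$ and $C$ with the following property. If $0<b_1,\dots,b_N\le2/K_1$, then every linear combination $u$ of $1$ and the functions $(1+b_lz)^{\gamma-j}$, $j=0,1,2$, satisfies*
$$\max_{[-1,1]}|u|\le C^N\int_{-1}^{-1/2}|u|.$$

*Proof.* For integer $\gamma$, $u$ is a polynomial of degree at most $\gamma$, and the claim is immediate. Otherwise, write $u(z)=\sum_i\binom\gamma i\eta_iz^i$ and put $k=3N+1$.

The functions $(1+bz)^{\gamma-j}$, $j\le2$, span the same space as $\partial_b^j(1+bz)^\gamma$, $j\le2$. Therefore
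$$\sum_i\eta_iz^i=\frac{W(z)}{\prod_l(1-b_lz)^3}$$
for a polynomial $W$ of degree below $k$. Let $Y=\max_{i<k}|\eta_i|$, and let $\|\cdot\|$ denote the sum of the moduli of the coefficients. Multiplying by the denominator shows $\|W\|\le k2^kY$. Cauchy's estimate on $|z|=K_1/4$ then gives $|\eta_i|\le k4^kY(K_1/4)^{k-i}$.

Let $T$ be the Taylor polynomial of $u$ of degree $2k-1$. Since $|\binom\gamma i|\asymp(i+1)^{-\gamma-1}$, we have $Y=O(k^{\gamma+1})\|T\|$. Thus on $[-1,1]$,
$$|u-T|\le O(k^{\gamma+2})(16/K_1)^k\|T\|.$$
Expansion in the Legendre polynomials of $[-1,-\frac12]$ gives $\|T\|\le C_0^k\int_{-1}^{-1/2}|T|$ for an absolute constant $C_0\ge1$. Choose $K_1$ so large that $|u-T|\le C_0^{-k}\|T\|$ for all $k$. Then $\max_{[-1,1]}|u|\le2\|T\|$ and $\int_{-1}^{-1/2}|u|\ge\frac12C_0^{-k}\|T\|$. ∎

**Proof for $n_h$.** Put
$$\beta_k=(1-\kappa^{-\gamma})(2\|g\|_\infty)^{-k},\qquad w_k=4^{-k}C_1^{-N},\qquad\tau=\frac{\beta_{N+1}(w_N/4)^\gamma}{2\gamma},$$
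where the constant $C_1$ is chosen below. We start with $\nu$ having density $\beta_0$ on $[0,x_0]$, where $x_0=\frac14$. For the moment, we allow signed perturbations on the whole line. The atoms at $0$ and $1$ stay fixed.

*Answering the evaluations.* After $k$ evaluations, we maintain three properties:

- the current measure gives all previous answers;
- its density is at least $\beta_k$ on $[0,x_k]$ and vanishes to the right of $x_k$;
- no evaluation point lies in $(x_k-w_k,x_k+w_k)$.

A *move* adds the density $\beta_{k+1}g(2(c-x_k)/w_k)$. By Lemma A.4, it preserves the answers. After the move, the density is at least $\beta_{k+1}$ on $[0,x_k+w_k/2]$ and vanishes further to the right.

The next evaluation point has distance at least $w_{k+1}$ from one of the points $x_k$ and $x_k+w_k/2$. We take such a point as $x_{k+1}$, make the move if it is the second one, and then answer.

Let $\sigma^0$ be the total perturbation after $N$ evaluations, and let $\sigma^1$ include one further move. Both have total variation $O(w_0)$ and vanish to the right of $\frac14+w_0$.

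*Removing the tails.* Among the $N+1$ numbers $d=K_1^{-j}/8$, $0\le j\le N$, there is one for which $(\frac14-K_1d,\frac14-d)$ contains no evaluation point. For large $C_1$ we have $w_0\le d$.

Put $X=[\frac14-2d,\frac14-d]$. Let $\mathcal U$ be spanned by $1$ and the functions (2) at the evaluation points $s\le\frac14-K_1d$. Let $\sigma\in\{\sigma^0,\sigma^1\}$, and let $\bar\sigma$ be its restriction to $[\frac14-2d,\infty)$. Lemma A.5 with $c=\frac14+2dz$ gives
$$\Big|\int u\,d\bar\sigma\Big|\le O(C^Nw_0/d)\int_X|u|\qquad(u\in\mathcal U).$$
Choose $C_1$ so large that this factor is at most $\beta_{N+1}$ for each possible $d$. By the Hahn–Banach theorem, there is a function $\psi$ on $X$ with $|\psi|\le\beta_{N+1}$ such that $\bar\sigma+\psi\,dc$ annihilates $\mathcal U$.

Replace $\sigma$ by $\bar\sigma+\psi\,dc$. Evaluations at $s\ge\frac14-d$ do not see the replacement. At the other evaluation points, both perturbations contribute zero: the new one by construction, and the old one by Lemma A.4. The new perturbation has mass zero and leaves a nonnegative density supported in $[0,\frac12]$. We have thus obtained two probability measures that give all the answers.

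*Conclusion.* The first measure has $G(x_N)=0$, and the second has $G(x_N+w_N/4)=2\tau$. By (6) and Lemma A.1, the error is at least $\tau w_N/(32\gamma)\ge e^{-O(N)}$. ∎

### A.6 Lower bounds for Theorem 3.3

Write $t=1/s$ and $U(t)=\mathbb E[e^{tc};\,c>0]$. Since $\mathbb Ee^{tc}\ge1$, we have $\mathrm{KL}(p(s)\|q)\le tU(t)$. If $U(t)\ge1$, then $p(s)$ gives probability at least $\frac12$ to $(0,1]$. The log-sum inequality then gives $\mathrm{KL}(p(s)\|q)\ge-\frac12\log Q((0,1])-\log2$. So whenever $Q((0,1])=o(1)$,

$$
tU(t)=o(1)\ \Rightarrow\ f'(1/t)\ge\varepsilon/2,\qquad U(t)\ge1\ \Rightarrow\ f'(1/t)\le-\varepsilon/2.\tag{7}
$$

**Proof for $n_h$.** Put $T=1000^N$, $w_k=100^{-k}T$, $x_*=4^{-N-2}$ and $X_k=[2^kx_*,2^{-k-1}]$ for $0\le k\le N+1$. Note that $w_kx_*\ge2.5^N/1600$.

Place the mass $e^{-2T}$ at $1$. Denote the reciprocals of the evaluation points by $t_1,\dots,t_N$, and set $t_0=0$ and $\theta_0=2T$. After $k$ evaluations, the measure will have a density $\rho_k$ on $(0,1)$ with

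$$
e^{-\theta_kc}\,\mathbf 1_{X_k}\le\rho_k\le(2k+1)e^{-\theta_kc}\,\mathbf 1_{X_0}.\tag{8}
$$

For $k=0$, this defines $\rho_0$. Given $t_{k+1}$, we choose $\theta_{k+1}$ to be $\theta_k$ or $\theta'=\theta_k-4w_{k+1}$, so that $|t_{k+1}-\theta_{k+1}|\ge2w_{k+1}$. In the first case we keep the density. We must show that the move to $\theta'$ can preserve the total mass and all earlier answers.

All moves after step $j$ have total length below $w_j$. Hence $\theta'\ge T$ and $|t_j-\theta'|\ge w_j$ for $j\le k$. The numbers $v_j=w_k/(8(t_j-\theta'))$ therefore satisfy $3\sum_{j\le k}|v_j|\le\frac12$. For $x\in X_{k+1}$, define a signed atomic measure $\sigma_x$ by

$$
\int e^{tc}\,d\sigma_x(c)=e^{(t-\theta')x}\prod_{j=0}^k\big(1-e^{(t-t_j)v_jx}\big)^3.
$$

The right-hand side has a triple zero at every $t_j$. So $\sigma_x$ has mass zero and changes no earlier answer.

Expanding the product gives the leading atom $e^{-\theta'x}\Delta_x$ and fewer than $8^{k+1}$ further terms. Each of these is an atom at $c=ax\in X_k$, where $a\in[\frac12,\frac32]$ does not depend on $x$. Its mass has modulus at most
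$$e^{-\theta'c-w_kx/8}\le e^{-\theta_kc-w_kx_*/16},$$
because $(\theta_k-\theta')c\le0.06\,w_kx$.

We add $\int_{X_{k+1}}\sigma_x\,dx$ to the measure. The leading atoms contribute the density $e^{-\theta'c}$ on $X_{k+1}$. The other terms contribute a density on $X_k$ of modulus at most
$$2\cdot8^{k+1}e^{-w_kx_*/16}e^{-\theta_kc}\le e^{-\theta_kc}.$$
Thus (8) holds for $k+1$ with $\theta_{k+1}=\theta'$.

After $N$ evaluations, we compare the current measure with the one obtained by a further move. Both satisfy $Q((0,1])=o(1)$ by (8). Put $w=w_{N+1}$. For the first measure and $t=\theta_N-w$,
$$tU(t)\le2T(2N+2)e^{-wx_*}=o(1).$$
For the second measure and $t=\theta_N-3w$,
$$U(t)\ge|X_{N+1}|e^{wx_*}\ge1.$$
By (7) and Lemma A.1, the error is $\Omega(T^{-2})\ge e^{-O(N)}$. ∎

**Proof for $n_\Sigma$.** Put $T=N^{5N}$, $J=N+1$ and $c_l=l/(N+2)$. On $(0,1]$, take the measure $e^{-2T}\Delta_1+\sum_lm_l\Delta_{c_l}$. We use Lemma A.2 and maintain an interval $[a,a+w]$, initially $[T,2T]$, such that after $k$ questions
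$$\mu(l)=e^{-ac_l},\qquad m_l\le2^ke^{-(a+w)c_l}.$$
Each question replaces $w$ by $w'=w/(4(N+2)^3)$, so $w\ge N^N$ throughout.

For a new question, consider the lines $\theta\mapsto\log|r(l)|-\theta c_l$ for $l\in S$ with $r(l)\neq0$. Their slopes differ by at least $1/(N+2)$. The set where some two of them are within $w'$ therefore has length at most $w'(N+2)^3=w/4$. Choose $\theta\in[a+w/2,a+w]$ outside this set. Let $z$ index the highest line at $\theta$, or let $z\in S$ be arbitrary if there are no lines.

Lemma A.2 applies with $S'=S\setminus\{z\}$, $\beta=e^{-\theta c_z}$ and $\mu'(l)=e^{-(\theta-w')c_l}$. Its first two conditions follow from $\theta-w'-a\ge w/4$, and the third from the choice of $\theta$. The new interval is $[\theta-w',\theta]$.

After $N$ questions, one index $i$ remains. The vector $m$ gives $tU(t)=o(1)$ at $t=a+w/2$, while $m+\mu(i)u_i$ gives $U(a)\ge1$. Both measures satisfy $Q((0,1])=o(1)$. By (7) and Lemma A.1, the error is $\Omega(T^{-2})\ge N^{-O(N)}$. ∎

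**Proof of (4).** The construction for $n_h$ has $Q(\{1\})=\exp(-2\cdot1000^N)$. For small $\omega$, it therefore gives the lower bound $\Omega(\min\{\log\frac1\delta,\log\log\frac1\omega\})$. It remains to prove $\Omega(\log\log\frac1\delta)$ for $\omega=\frac12e^{-\varepsilon}$.

Use Lemma A.3(i) with $\Lambda=4^N$. Put $\tau=3^NH^{-2}$ and $\bar q=e^{-\varepsilon-\tau}\ge\omega$. On $(0,1]$, take the measure
$$\bar q\Delta_1+H^{-2}\sum_lm_l\Delta_{1-H^{-l}}.$$
Set $z=(1-c)/s$, $A=\mathbb E[e^{-z};\,c<1]$ and $A'=\mathbb E[ze^{-z}]$. Then
$$f'(s)=-\tau+\log\Big(1+\frac A{\bar q}\Big)+\frac{A'}{\bar q+A}.$$

For $m^1$ and $s=H^{-i}$, we have $A\ge4^NH^{-2}/e$, so $f'(s)\ge\tau/2$. For $m^0$ and $s=2H^{-i}$, the atom at $0$ and the atoms with $l<i$ have $z\ge H/2$. Hence
$$A+A'\le2^NH^{-2}+(1+H/2)e^{-H/2}=o(\tau),$$
and $f'(s)\le-\tau/2$. Lemma A.1 gives an error of at least $\tau H^{-J}/8\ge\exp(-O(N8^N))$, as required. ∎
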